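# RANDOMIZED PRIMAL-DUAL METHODS WITH OPTIMAL CONFIDENCE BOUNDS FOR SADDLE POINT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilinear saddle point problems with $p$ bounded dual blocks, and methods that solve one dual subproblem at a time. The known $O(1/N)$ bounds for such methods hold in expectation, and the standard ways of lowering the failure probability to $\delta$ multiply the cost by $\ln(1/\delta)$. We present a method that always returns a point with duality gap at most $\varepsilon$, and we bound every quantile of its running time. The optimal $O(1/N)$ rate is retained with exponentially small failure probability. For still smaller $\delta$, the cost rises through several regimes to that of a deterministic method. We prove lower bounds that match at every $\delta$, apart from an additive start-up cost $O(p\log p)$.

**Keywords.** Saddle Point Optimization, Block Coordinate Methods, Duality Gap, Large Deviations, Lower Complexity Bounds

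## 1. Introduction

The problem of interest in this paper is

$$
\min_{x\in X}\max_{y\in Y}\Big\{\mathcal L(x,y):=G(x)+\sum_{i=1}^p\big[\langle A_ix,y_i\rangle-J_i(y_i)\big]\Big\},\qquad Y=Y_1\times\cdots\times Y_p. \tag{1.1}
$$

Here $X\subset\mathbb R^n$ and $Y_i\subset\mathbb R^{n_i}$ are nonempty compact convex sets, and $G$, $J_i$ are closed convex functions with domains $X$, $Y_i$. Let $A=[A_1;\dots;A_p]$. We are given positive constants with

$$
\|A_i\|\le L,\quad \|A\|\le aL,\quad \operatorname{diam}X\le\Omega_X,\quad \operatorname{diam}Y_i\le\omega_i,\quad \Omega_Y^2=\textstyle\sum_i\omega_i^2, \tag{1.2}
$$

where all norms are Euclidean and, without loss of generality, $1\le a\le\sqrt p$. For a target duality gap $\varepsilon>0$ we put

$$
K:=L\Omega_X\Omega_Y/\varepsilon .
$$

A *call* to block $i$ is one dual subproblem (a proximal mapping of $J_i$), one evaluation of $J_i$, or one product with $A_i$ or $A_i^T$.

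Support vector machines, robust regression and total variation models lead to (1.1) with very large $p$. The deterministic primal-dual method [6] needs $O(paK)$ calls. Dang and Lan [7] proposed updating one random dual block per iteration. After $N$ iterations, their Theorem 3.4 and Corollary 3.5 bound $\mathbb E[\mathcal L(\hat x,y)-\mathcal L(x,\hat y)]$, for each fixed $(x,y)$, by a multiple of $(p^2L\Omega_X\Omega_Y+p\|A\|\Omega_Y\max_X\|x\|)/N$. Concurrent and later work improved the dependence on $p$ [20, 5, 11, 17] and bounded the expectation of the duality gap itself [2, 1, 19]. In particular, Alacaoglu, Cevher and Wright [1] obtained expected gap $\varepsilon$ for scalar blocks with $O(pK)$ calls, up to logarithmic factors. For Lipschitz finite sums, Woodworth and Srebro [18] proved lower bounds that correspond to $pK$ calls for randomized methods and $p^{3/2}K$ calls for deterministic ones.

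These results leave open how the cost depends on the failure probability $\delta$. Independent repetition multiplies it by $\lambda:=\ln(1/\delta)$. Such a factor also appears in high-probability results for coordinate descent [14] and in general confidence boosting [8]. To our knowledge, the best available bound for (1.1) is therefore of order $pK\min\{1+\lambda,a\}$, up to logarithmic factors.

We show that the correct order is much smaller. For $\lambda\in(0,\infty]$ define

$$
\varphi:=\min\{1,\lambda/p\},\qquad \Psi:=\min\big\{aK\sqrt\varphi,\ (K^2\lambda\varphi)^{1/3}\big\}. \tag{1.3}
$$

Our method does not take $\delta$ as input and always returns a point with gap at most $\varepsilon$. For every $\delta\in[0,1)$, with probability at least $1-\delta$ it stops within

$$
O\big(p\,(1+\ln a+K+\Psi)\big)
$$

calls (Theorem 3.6). Conversely, $\Omega(p(K+\Psi))$ calls are necessary when $p\ge2$ and $K\ge128$ (Theorem 4.2). This lower bound holds for linear-span methods for every $a$. It holds for all randomized methods when $a=\sqrt p$, that is, when only the block norms are constrained. In the latter case, for $\max\{128,\ln p\}\le K\le p$, the complexity is as follows, up to absolute constants.

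| $\lambda=\ln(1/\delta)$ | Optimal number of calls |
|---|---|
| $\lambda\le\sqrt{pK}$ | $pK$ |
| $\sqrt{pK}\le\lambda\le p$ | $(pK\lambda)^{2/3}$ |
| $p\le\lambda\le p^{3/2}K$ | $p(K^2\lambda)^{1/3}$ |
| $\lambda\ge p^{3/2}K$ | $p^{3/2}K$ |

The gain over $pK\min\{1+\lambda,a\}$ reaches order $\sqrt p$ at $\lambda=\sqrt p$. For sparse separable problems, we also replace $\|A\|$ by $\max_i\|A_i\|$ in the arithmetic bound recorded in [1] for the expected gap (Corollary 3.8).

Several ingredients come from earlier work. The outer loop is a hybrid proximal extragradient scheme with a gap-based error test, following Solodov and Svaiter [16] and Monteiro and Svaiter [12]. Randomized inner solvers were used in a similar scheme in [4]. Our inner steps are those of proximal dual coordinate ascent [15], and counting accepted trials to obtain exponential tails is familiar from [10]. The new elements of the upper bound are the use of a cyclic sweep and of a repair of the dual average to limit the harm that unsampled blocks can do. The lower bound builds on chain constructions [13], flat regions and random rotations [18], and random placement of links [3]. We add a choice of the number of blocks sharing each link that depends on $\delta$.

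Section 2 describes the method, Section 3 analyzes it, and Section 4 proves the lower bounds. Section 5 concludes.

## 2. A Randomized Primal-Dual Method with Acceptance Tests

We rescale $x$ and $y$ so that $\Omega_X=\Omega_Y=1$. This leaves $K$ and $a$ unchanged and gives $L=K\varepsilon$. For a stepsize $\gamma>0$ and a center $\bar z=(u,v)\in Z:=X\times Y$, let $\beta:=\gamma^2L^2$, $\kappa:=a^2\beta$, and

$$
S_i(x,y_i):=\gamma\langle A_ix,y_i\rangle-\gamma J_i(y_i)-\tfrac12\|y_i-v_i\|^2,
$$

$$
S(x,y):=\gamma G(x)+\tfrac12\|x-u\|^2+\sum_iS_i(x,y_i).
$$

The minimizer of $S(\cdot,y)$ and the maximizer of $S_i(x,\cdot)$ are

$$
\mathsf x(y)=\operatorname{prox}_{\gamma G}(u-\gamma A^Ty),\qquad \mathsf y_i(x)=\operatorname{prox}_{\gamma J_i}(v_i+\gamma A_ix).
$$

Define the primal function, the dual function and the block gaps by

$$
P(x):=S(x,\mathsf y(x)),\quad D(y):=S(\mathsf x(y),y),\quad \Delta_i(x,y_i):=S_i(x,\mathsf y_i(x))-S_i(x,y_i).
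$$

A *block step* on $i$ replaces $y_i$ by $\mathsf y_i(\mathsf x(y))$. If $A^Ty$ is maintained, it costs $O(1)$ calls to block $i$ and one proximal mapping of $G$.

---

**Algorithm 1** (one round)

Input: a center $\bar z$ and a point $y^{\rm in}\in Y$. Let $T=180p$.

1. Starting from $y^{\rm in}$, take block steps on $1,\dots,p$ in this order. Call the result $y^1$.
2. For $t=1,\dots,T$, set $x^t=\mathsf x(y^t)$, draw $i_t$ independently with $\mathbb P(i_t=i)=\frac12(\frac1p+\omega_i^2)$, and take a block step on $i_t$ to get $y^{t+1}$.
3. Set $\tilde x=\frac1T\sum_{t=1}^Tx^t$ and $\tilde y=\frac1T\sum_{t=1}^T\check y^t$, where

$$
\check y_i^t=\begin{cases}\mathsf y_i(\tilde x),&\text{if }\Delta_i(\tilde x,y_i^t)>\frac32\kappa\omega_i^2,\\ y_i^t,&\text{otherwise.}\end{cases} \tag{2.1}
$$

Output: $\tilde z=(\tilde x,\tilde y)$, $\ e=P(\tilde x)-D(\tilde y)$, and $z^+=(\mathsf x(\tilde y),\mathsf y(\tilde x))$.

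---

The blocks $y_i^t$ take at most $p+T$ values in total, and the repair (2.1) is computed once for each. Hence a round uses $O(p)$ calls and $O(p)$ proximal mappings or evaluations of $G$.

We write $\mathrm{Solve}(\bar z,y^{\rm in},B)$ for the procedure that repeats Algorithm 1 on the same input, with fresh samples, until $e\le B/9$. It returns the output of that *accepted* round. The other rounds are *rejected*.

---

**Algorithm 2**

Input: $\varepsilon>0$ and $\bar z^0=(x^0,y^0)\in Z$. Set $k_0=\lceil\log_9a\rceil$ and $q=q_0:=\max\{\lceil6K\rceil,k_0\}$. A *stage* consists of the following steps.

1. If $q\ge2aK$, run $q$ iterations of the deterministic method below from $\bar z^0$, and return the average iterate.
2. Set $\gamma=2/(q\varepsilon)$ and, with center $\bar z^0$, set $\tilde y^0=\mathsf y(x^0)$. For $j=k_0,\dots,1$, replace $\tilde y^0$ by the point $\tilde y$ produced by $\mathrm{Solve}(\bar z^0,\tilde y^0,9^j)$.
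3. Set $B_1=1$. For $k=1,\dots,q$, compute

$$
(\tilde z^k,e_k,\bar z^k)=\mathrm{Solve}(\bar z^{k-1},\tilde y^{k-1},B_k),
$$

$$
s_k=\tfrac12\|\tilde z^k-\bar z^{k-1}\|^2,\qquad B_{k+1}=3s_k+6e_k+1/q.
$$

4. Return $\hat z=\frac1q\sum_{k=1}^q\tilde z^k$.

As soon as $q+k_0$ rounds of a stage have been rejected, abandon the stage, double $q$, and go to Step 1.

---

The deterministic method in Step 1 is

$$
x'=\operatorname{prox}_{\sigma G}(x-\sigma A^Ty),\qquad y_i'=\operatorname{prox}_{\sigma J_i}\big(y_i+\sigma A_i(2x'-x)\big),\qquad \sigma=1/(aL).
$$

By [6, Theorem 1], the average $(\hat x,\hat y)$ of its first $q$ iterates satisfies, for all $z=(x,y)\in Z$,

$$
\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\le\frac1q\Big[\frac{\|z-\bar z^0\|^2}{2\sigma}-\langle A(x-x^0),y-y^0\rangle\Big]\le\frac{2aL}q. \tag{2.2}
$$

A stage costs $O(pq)$ calls, because $k_0\le q$. In every randomized stage we have $\beta=4K^2/q^2\le1/9$.

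## 3. Convergence Analysis

We measure accuracy by the full duality gap, with no perturbation term.

**Definition 3.1.** For $\hat z,z\in Z$, let $Q(\hat z,z):=\mathcal L(\hat x,y)-\mathcal L(x,\hat y)$ and $g(\hat z):=\sup_{z\in Z}Q(\hat z,z)$.

For a fixed center, $P$ is $1$-strongly convex and $D$ is concave. Let $x^\circ$ minimize $P$ and put $P^\circ=P(x^\circ)$, so that $D\le P^\circ$. Our first lemma collects consequences of the optimality of $\mathsf x$ and $\mathsf y_i$.

**Lemma 3.2.** *For all $x,x'\in X$ and $y,y'\in Y$:*

a) $D(y')\ge S(\mathsf x(y),y')-\frac12\|\gamma A^T(y'-y)\|^2$.

b) $\Delta_i(x,y_i)\le\Delta_i(x',y_i)+\gamma\langle A_i(x-x'),\mathsf y_i(x)-y_i\rangle$.

c) $\frac12\|\mathsf x(y)-x^\circ\|^2\le P^\circ-D(y)$.

d) *A block step on $i$ increases $D(y)$ by at least $(1-\beta)\Delta_i(\mathsf x(y),y_i)$.*

*Proof.* Strong convexity gives $S(x,y)\ge D(y)+\frac12\|x-\mathsf x(y)\|^2$. Taking $x=x^\circ$ proves c). The function $S(\cdot,y')-S(\cdot,y)$ is affine with gradient $\gamma A^T(y'-y)$. Adding it to both sides of the same inequality and minimizing over $x$ proves a).

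For b), write

$$
\Delta_i(x,y_i)=S_i(x',\mathsf y_i(x))-S_i(x',y_i)+\gamma\langle A_i(x-x'),\mathsf y_i(x)-y_i\rangle
$$

and use $S_i(x',\mathsf y_i(x))\le S_i(x',\mathsf y_i(x'))$. Finally, strong concavity gives $\Delta_i(x,y_i)\ge\frac12\|\mathsf y_i(x)-y_i\|^2$, so d) follows from a). ∎

Within a round, write $\Delta_i^t:=\Delta_i(x^t,y_i^t)$, so that $P(x^t)-D(y^t)=\sum_i\Delta_i^t$. The next lemma shows that the repair (2.1) truncates each block's contribution to the gap.

**Lemma 3.3.** *For every realization of Algorithm 1,*

$$
e\le\frac1T\sum_{t=1}^T\sum_{i=1}^p\bar\Delta_i^t,\qquad\text{where }\ \bar\Delta_i^t:=\min\{\Delta_i^t,\tfrac52\kappa\omega_i^2\}. \tag{3.1}
$$

*Proof.* Fix $t$ and let $d_t=\|x^t-\tilde x\|$. For a set $I$ of blocks put $W_I=\kappa\sum_{i\in I}\omega_i^2$. If $y'\in Y$ agrees with $y^t$ outside $I$, then

$$
\|\gamma A^T(y'-y^t)\|^2\le W_I,\qquad |\gamma\langle A(x^t-\tilde x),y'-y^t\rangle|\le W_I+\tfrac14d_t^2. \tag{3.2}
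$$

Let $I$ be the set of blocks replaced in (2.1). Then

$$
S(x^t,\check y^t)=D(y^t)+\sum_{i\in I}\Delta_i(\tilde x,y_i^t)+\gamma\langle A(x^t-\tilde x),\check y^t-y^t\rangle .
$$

Lemma 3.2 a), (3.2) and the choice of $I$ therefore give

$$
D(\check y^t)\ge D(y^t)+\sum_{i=1}^p\big[\Delta_i(\tilde x,y_i^t)-\tfrac32\kappa\omega_i^2\big]_+-\tfrac14d_t^2 .
$$

Now let $I'=\{i:\Delta_i^t>\frac52\kappa\omega_i^2\}$. Summing Lemma 3.2 b) over $I'$ and using (3.2), we get

$$
\sum_{i\in I'}\Delta_i^t\le\sum_{i\in I'}\Delta_i(\tilde x,y_i^t)+W_{I'}+\tfrac14d_t^2 .
$$

The last two inequalities imply

$$
D(\check y^t)\ge D(y^t)+\sum_i\big[\Delta_i^t-\tfrac52\kappa\omega_i^2\big]_+-\tfrac12d_t^2=P(x^t)-\tfrac12d_t^2-\sum_i\bar\Delta_i^t .
$$

Average over $t$. Concavity bounds the average of $D(\check y^t)$ above by $D(\tilde y)$. Strong convexity bounds the average of $P(x^t)-\frac12d_t^2$ below by $P(\tilde x)$. ∎

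We can now bound the probability that a round is rejected. Define

$$
\mu_q:=\max\Big\{\frac{q^2}{32K^2},\ \sqrt{\frac{pq}{8K^2}},\ \frac{pq}{10a^2K^2}\Big\}, \tag{3.3}
$$

and note that $\mu_q\ge1$ when $q\ge6K$.

**Proposition 3.4.** *Let $q\ge6K$ and $\gamma=2/(q\varepsilon)$. If the input of Algorithm 1 satisfies*

$$
B\ge\max\{P^\circ-D(y^{\rm in}),\,1/q\}, \tag{3.4}
$$

*then $\mathbb P(e>B/9)\le\exp(-3\mu_q)$.*

*Proof.* By Lemma 3.2 d), block steps never decrease $D$, and

$$
\sum_{t=1}^T\Delta_{i_t}^t\le2B. \tag{3.5}
$$

By Lemma 3.2 c), any two primal points used in Steps 1 and 2 are within distance $\sqrt{8B}$. Because of the sweep in Step 1, every $y_i^t$ equals $\mathsf y_i(x')$ for one such point $x'$. Thus $\Delta_i(x',y_i^t)=0$. Since $\mathsf y_i$ is $\sqrt\beta$-Lipschitz, we also have $\|\mathsf y_i(x^t)-y_i^t\|\le\min\{\sqrt{8\beta B},\omega_i\}$. Lemma 3.2 b) now yields

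$$
\Delta_i^t\le\min\{8\beta B,\ \omega_i\sqrt{8\beta B}\}. \tag{3.6}
$$

Put $\zeta_t:=\bar\Delta_{i_t}^t/(1+p\omega_{i_t}^2)$. Its conditional mean given $i_1,\dots,i_{t-1}$ is $\bar\zeta_t=\frac1{2p}\sum_i\bar\Delta_i^t$. By (3.5) and (3.1),

$$
\sum_t\zeta_t\le2B,\qquad \sum_t\bar\zeta_t\ge90e. \tag{3.7}
$$

We have $\omega/(1+p\omega^2)\le1/(2\sqrt p)$ and $\omega^2/(1+p\omega^2)\le1/p$. Together with (3.6) and $qB\ge1$, these give

$$
0\le\zeta_t\le\min\Big\{8\beta B,\sqrt{\frac{2\beta B}p},\frac{5\kappa}{2p}\Big\}\le B\min\Big\{8\beta,\sqrt{\frac{2\beta q}p},\frac{5\kappa q}{2p}\Big\}=\frac B{\mu_q}.
$$

We finish with a standard exponential supermartingale argument (cf. [9]). Since $\exp(-\theta)\le1-\theta/2$ on $[0,1]$, the conditional mean of $\exp(-\mu_q\zeta_t/B)$ is at most $\exp(-\mu_q\bar\zeta_t/(2B))$. Hence

$$
\mathbb E\exp\Big(\frac{\mu_q}B\sum_t\big(\tfrac12\bar\zeta_t-\zeta_t\big)\Big)\le1 .
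$$

When $e>B/9$, the exponent exceeds $3\mu_q$ by (3.7). Markov's inequality completes the proof. ∎

The outer loop is governed by a recursion that holds for every realization.

**Proposition 3.5.** *Every use of* Solve *in Algorithm 2 satisfies (3.4). Any point returned by Algorithm 2 satisfies $g(\hat z)\le\varepsilon$.*

*Proof.* For any center $\bar z$ and any $\tilde z,z\in Z$,

$$
S(\tilde x,y)-S(x,\tilde y)=\gamma Q(\tilde z,z)+\tfrac12\|\tilde z-\bar z\|^2-\tfrac12\|z-\bar z\|^2. \tag{3.8}
$$

For the output of a round, strong convexity and strong concavity bound the left side by $e-\frac12\|z-z^+\|^2$. In Step 3 this gives

$$
\gamma Q(\tilde z^k,z)\le\tfrac12\|z-\bar z^{k-1}\|^2-\tfrac12\|z-\bar z^k\|^2+e_k-s_k\qquad\forall z\in Z. \tag{3.9}
$$

Taking $z=\tilde z^k$ shows that $\frac12\|\tilde z^k-\bar z^k\|^2\le e_k$.

We first verify (3.4). The condition $B\ge1/q$ is immediate. At the start of Step 2, let $x=\mathsf x(\tilde y^0)$. Lemma 3.2 b) with $x'=x^0$ gives

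$$
P^\circ-D(\tilde y^0)\le\sum_i\Delta_i(x,\tilde y_i^0)\le\gamma\langle A(x-x^0),\mathsf y(x)-\tilde y^0\rangle\le\gamma aL\le9^{k_0}.
$$

An accepted round with $B=9^j$ gives $P^\circ-D(\tilde y)\le e\le9^{j-1}$. This proves (3.4) throughout Step 2 and for $B_1$.

Next let $P$ and $D$ refer to the center $\bar z^k$, where $k\ge1$. By (3.8) and (3.9),

$$
\begin{aligned}
P(\tilde x^k)-D(\tilde y^k)&\le\sup_z\big\{\tfrac12\|z-\bar z^{k-1}\|^2-\|z-\bar z^k\|^2\big\}+2e_k-s_k\\
&\le\|\bar z^k-\bar z^{k-1}\|^2+2e_k-s_k\le3s_k+6e_k,
\end{aligned}
$$

where we used $\|\bar z^k-\bar z^{k-1}\|^2\le4s_k+4e_k$. This proves (3.4) for $B_{k+1}$.

If Step 3 is completed, the acceptance tests give

$$
9\sum_{k=1}^qe_k\le\sum_{k=1}^qB_k\le2+\sum_{k=1}^q(3s_k+6e_k),
$$

so $\sum_k(e_k-s_k)\le2/3$. Sum (3.9), and use $\frac12\|z-\bar z^0\|^2\le1$ and the convexity of $Q(\cdot,z)$. We obtain $g(\hat z)\le5/(3\gamma q)<\varepsilon$. For a point returned in Step 1, the claim follows from (2.2). ∎

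Our main result combines the two propositions.

**Theorem 3.6.** *There is an absolute constant $C$ with the following property. Algorithm 2 always terminates and returns $\hat z$ with $g(\hat z)\le\varepsilon$. For every $\delta\in[0,1)$, with probability at least $1-\delta$, it uses at most*

$$
Cp\Big(1+\ln a+K+\min\big\{aK\sqrt\varphi,\ (K^2\lambda\varphi)^{1/3}\big\}\Big) \tag{3.10}
$$

*calls, where $\lambda=\ln(1/\delta)$ and $\varphi=\min\{1,\lambda/p\}$. The expected number of calls is at most $Cp(1+\ln a+K)$. The same bounds hold for the number of proximal mappings and evaluations of $G$.*

*Proof.* A stage with $q\ge2aK$ is never abandoned, so the method terminates. Its output is correct by Proposition 3.5.

Consider a randomized stage and let $M=q+k_0$. If the stage is abandoned, then $M$ of its first $2M$ rounds were rejected. By Propositions 3.4 and 3.5, each round is rejected with conditional probability at most $\exp(-3\mu_q)$. A union bound over the positions of the rejections, with $\mu_q\ge1$, gives

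$$
\mathbb P(\text{stage }q\text{ is abandoned}\mid\text{it is started})\le\big(4\exp(-3\mu_q)\big)^M\le\exp(-q\mu_q). \tag{3.11}
$$

Let $q$ be the first of $q_0,2q_0,4q_0,\dots$ with $q\ge4\Psi$. If $q\ge2aK$, the method surely stops by stage $q$. Otherwise $\Psi<aK$, so $\Psi$ equals one of

$$
(K^2\lambda)^{1/3},\qquad(K^2\lambda^2/p)^{1/3},\qquad aK\sqrt{\lambda/p}.
$$

In these three cases, the first, second and third term of (3.3), respectively, gives $q\mu_q\ge\lambda$. By (3.11), the method stops by stage $q$ with probability at least $1-\delta$. The stages up to $q$ cost $O(pq)$ in total, and $q\le\max\{q_0,8\Psi\}$. This proves (3.10).

By (3.11), the expected sum of the values of $q$ over all started stages is at most

$$
q_0+\sum_{j\ge0}2^{j+1}q_0\exp(-2^jq_0)=O(q_0), \tag{3.12}
$$

which proves the bound in expectation. ∎

We next identify when confidence costs only a constant factor, and restate the theorem as a rate of convergence. We return to the original scaling for this statement.

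**Corollary 3.7.**

a) *With probability at least $1-\exp(-\max\{K,\sqrt{pK},p/a^2\})$, Algorithm 2 stops within $Cp(1+\ln a+2K)$ calls.*

b) *Let $\delta\in[0,1)$ and $N\ge3Cp(1+\ln a)$. For a suitable input $\varepsilon$, with probability at least $1-\delta$, Algorithm 2 stops within $N$ calls and*

$$
g(\hat z)\le O(1)\,\frac{pL\Omega_X\Omega_Y}N\Big(1+\sqrt{\varphi\min\{a^2,\ p\lambda/N\}}\Big).
$$

*Proof.* Each of the conditions $\lambda\le K$, $\lambda\le\sqrt{pK}$ and $\lambda\le p/a^2$ implies $\Psi\le K$. This proves a). For b), put $\bar q=N/(3Cp)$ and choose $\varepsilon$ so that

$$
K=\bar q\Big/\Big(1+\sqrt{\varphi\min\{a^2,\lambda/\bar q\}}\Big).
$$

Then each of $1+\ln a$, $K$ and $\Psi$ is at most $\bar q$, so (3.10) is at most $N$. ∎

The method also exploits sparsity. For sparse $A$, [1, Table 2] lists the cost $\mathrm{nnz}(A)\|A\|/\varepsilon$ for the expected gap, and the smaller cost $\mathrm{nnz}(A)\max_i\|A_i\|/\varepsilon$ only for the weaker measure $\sup_z\mathbb EQ(\hat z,z)$. The authors ask whether their method admits a better bound for the expected gap. We do not analyze their method, but we show that the smaller cost is attainable on bounded sets, up to the start-up term.

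**Corollary 3.8.** *Suppose that every $n_i=1$, that $G$ and $X$ are separable across coordinates, and that $A$ has no zero row or column. Assume that scalar proximal mappings and evaluations have unit cost. Then Algorithm 2 with uniformly drawn $i_t$ always returns $\hat z$ with $g(\hat z)\le\varepsilon$, at an expected arithmetic cost of*

$$
O\big(\mathrm{nnz}(A)\,(1+\ln a+L\Omega_X\Omega_Y/\varepsilon)\big).
$$

*Proof.* Lemma 3.3 and Proposition 3.5 do not depend on the sampling law. In Proposition 3.4, take $\zeta_t=\bar\Delta_{i_t}^t/2$. Its conditional mean is unchanged and $\zeta_t\le8\beta B$. The proposition therefore holds with $\mu_q$ replaced by $q^2/(32K^2)\ge1$, and (3.12) remains valid.

A block step on $i$ changes $\mathsf x(y)$ only on the support of $A_i$. Each coordinate of $\sum_tx^t$ can be accumulated when that coordinate changes, and once more at the end. Thus a round has conditional expected cost $O(\mathrm{nnz}(A))$, which also bounds the cost of a deterministic iteration. The claim follows from (3.12). ∎

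## 4. Lower Complexity Bounds

In this section, a *method* knows $G$, $X$, $Y$, the starting point and the constants in (1.2). It learns about $A_i$ and $J_i$ only through calls. Its decisions are measurable functions of its random seed and of previous answers, and we extend them arbitrarily to all sequences of answers.

A method is *linear-span* if every vector that it submits to a call or to a proximal mapping of $G$, and every vector that it outputs, is a linear combination of the starting vector and earlier answers in the same space. The coefficients and blocks may be chosen adaptively and at random. Algorithm 2 is a linear-span method.

We again take $\Omega_X=\Omega_Y=1$. Let $X$ and $Y_i$ be balls about the origin with radii $R=1/2$ and $r=1/(2\sqrt p)$. Let $G=0$ on $X$, and let the starting point be $0$.

A *design* consists of $c$ chains with $\ell$ links each. Link $(b,j)$ is *held* by a set $H_{b,j}$ of exactly $m$ blocks, and each block holds at most $\nu$ links. Let $\Pi_i$ be the coordinate projection of $\mathbb R^{c\ell}$ onto the links held by block $i$. Given orthonormal vectors $w_{b,j}\in\mathbb R^n$, put $s=R/\sqrt{c\ell}$ and

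$$
\rho_{b,1}(x)=s-\langle w_{b,1},x\rangle,\qquad \rho_{b,j}(x)=\langle w_{b,j-1}-w_{b,j},x\rangle\quad(j\ge2).
$$

The affine map $\rho$ is $2$-Lipschitz and vanishes at $x^*=s\sum_{b,j}w_{b,j}\in X$. We attach two instances to a design.

*Instance I.* Let $n=n_i=c\ell$, and let the $w_{b,j}$ be the standard basis. Define $A_i$, and $J_i$ linear on $Y_i$, by

$$
\langle A_ix,y_i\rangle-J_i(y_i)=\tfrac L2\langle\Pi_i\rho(x),y_i\rangle .
$$

Then $\|A_i\|\le L$ and $\|A\|\le\sqrt mL$. The primal objective is $f(x)=\frac{Lr}2\sum_i\|\Pi_i\rho(x)\|$.

*Instance II.* Let $n=n_i$ be large, and let the $w_{b,j}$ be a uniformly random orthonormal family, independent of everything else. With $\tau=s/(4\ell)$, set $A_i=LI$ and

$$
h_i(x)=Lr\max\big\{\tfrac14\|\Pi_i[\rho(x)-\tau\mathbf 1]_+\|,\ \|x\|-R\big\},\qquad J_i(y_i)=h_i^*(Ly_i).
$$

The function $h_i$ is convex, $Lr$-Lipschitz and at least $Lr(\|x\|-R)$. Hence $J_i$ has domain $Y_i$, and the primal objective is $f=\sum_ih_i$. Here $\|A\|=\sqrt pL$.

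In both instances $\min_Xf=f(x^*)=0$, so $g(\hat z)\ge f(\hat x)$.

Given counters $k_1,\dots,k_c$, call link $(b,j)$ *revealed* if $j\le k_b$. The *truncated instance* is obtained by deleting the unrevealed links from every $\Pi_i$. A call to block $i$ is *safe* if $i$ holds none of the links $(b,k_b+1)$.

In a *simulated run*, the counters start at zero. When a call is made, a rule that depends only on the design and the block indices called so far may increase them. The call is then answered from the truncated instance. The run is *stalled* if all calls are safe when answered and, at the end, at least $c/2$ chains have $k_b<\ell$. The next lemma shows that a stalled run forces a large gap.

**Lemma 4.1.** *Consider a method making at most $N$ calls and a possibly random design, independent of its seed, such that*

$$
K^2m^2c>4096\,p\nu\ell. \tag{4.1}
$$

a) *On Instance I, a linear-span method has $\mathbb P(g(\hat z)>\varepsilon)\ge\mathbb P(\text{stalled})$.*

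b) *On Instance II, any method has $\mathbb P(g(\hat z)>\varepsilon)\ge\mathbb P(\text{stalled})-o(1)$ as $n\to\infty$.*

*Proof.* For any $\xi\in\mathbb R^{c\ell}$ we have

$$
\sum_i\|\Pi_i\xi\|\ge\sum_i\|\Pi_i\xi\|_1/\sqrt\nu=m\|\xi\|_1/\sqrt\nu. \tag{4.2}
$$

a) Suppose that all vectors so far are supported on revealed links, and consider a safe call to block $i$. For such $x$, both $\rho(x)$ and $\rho(0)$ are supported on links with $j\le k_b+1$, and block $i$ holds no link with $j=k_b+1$. Also, $A_i^T$ and projections onto the balls preserve support on revealed links. Thus the true answer equals the truncated one, and any vector returned is supported on revealed links.

By induction, a stalled simulated run coincides with the true run. Each unfinished chain then has $\sum_j\rho_{b,j}(\hat x)=s$. By (4.2), $f(\hat x)\ge Lrmcs/(4\sqrt\nu)$.

b) Let $\bar h_i\le h_i$ be the truncated function. If $\|x\|\ge3R$, then

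$$
\tfrac14\|\rho(x)\|\le\tfrac12(\|x\|+R)\le\|x\|-R,
$$

so $\bar h_i(x)=h_i(x)$. For a safe call, equality also holds whenever

$$
|\langle w_{b,j},x\rangle|\le\tau/2\quad\text{for all unrevealed }(b,j), \tag{4.3}
$$

because each unrevealed link held by $i$ involves two unrevealed vectors.

Products with $A_i$ and $A_i^T$ are unaffected by truncation. The other two kinds of call are described by

$$
\operatorname{prox}_{\sigma J_i}(v)=v-\sigma L\,\arg\min_x\Big\{h_i(x)+\frac{\|v-\sigma Lx\|^2}{2\sigma}\Big\},
$$

$$
J_i(v)=-\min_x\{h_i(x)-L\langle x,v\rangle\}\qquad(v\in Y_i).
$$

The second minimum is attained, since its objective is nondecreasing along rays outside the ball of radius $3R$. Define the *test point* of such a call as the least-norm minimizer with $\bar h_i$ in place of $h_i$. If $\bar h_i=h_i$ at the test point, that point also solves the untruncated problem, so the two answers agree. We count the simulated output $\hat x\in X$ as a final test point.

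Each test point is determined by the seed, the design and the vectors revealed so far. The same data determine which vectors are revealed next. Conditionally on these data, each unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $n-c\ell$. By Chebyshev's inequality and a union bound, the probability that some test point of norm at most $3R$ violates (4.3) is at most

$$
\frac{36R^2(N+1)c\ell}{\tau^2(n-c\ell)}=o(1).
$$

Outside this event, a stalled simulated run coincides with the true run. Each unfinished chain then satisfies

$$
\sum_j[\rho_{b,j}(\hat x)-\tau]_+\ge s-\tau/2-\ell\tau\ge s/2,
$$

and (4.2) gives $f(\hat x)\ge Lrmcs/(16\sqrt\nu)$.

In both cases $f(\hat x)\ge Lm\sqrt c/(64\sqrt{p\nu\ell})$, which exceeds $\varepsilon$ by (4.1). ∎

It remains to choose designs that stall any method with probability greater than $\delta$.

**Theorem 4.2.** *Let $p\ge2$, $1\le a\le\sqrt p$, $K\ge128$ and $\delta\in[0,1)$. Suppose that on every instance with parameters $p,L,a,\Omega_X,\Omega_Y$, in every dimension, a method returns $\hat z$ with $g(\hat z)\le\varepsilon$ within $N$ calls with probability at least $1-\delta$. If the method is linear-span, or if $a=\sqrt p$, then*

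$$
N\ge10^{-4}\,p\,(K+\Psi).
$$

*Proof.* We stop the method after $N$ calls, returning the starting point if it has not finished. Since $\Psi$ is constant for large $\lambda$, we may assume $\delta>0$. We use Instance I for linear-span methods and Instance II otherwise.

It suffices to give a design with $m\le a^2$ that satisfies (4.1) and stalls with probability greater than $\delta$. Lemma 4.1 and averaging then give a fixed instance on which the method fails with probability greater than $\delta$.

*Case 1: $\Psi<5K$.* Take $m=1$, $c=\lfloor p/2\rfloor\ge p/3$ and $\nu=\ell=\lfloor K/128\rfloor\ge K/256$. Then (4.1) holds. Let blocks $2b-1$ and $2b$ hold the odd and even links of chain $b$, respectively. Increase $k_b$ by one whenever the holder of $(b,k_b+1)$ is called.

Every call is then safe when answered, and it advances at most one counter. Hence every run with $N\le c\ell/2$ is stalled. We conclude that

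$$
N>c\ell/2\ge pK/1536\ge p(K+\Psi)/9216 .
$$

*Case 2: $\Psi\ge5K$.* By (1.3),

$$
\Psi^2\le K^2\varphi\min\{a^2,\lambda/\Psi\}. \tag{4.4}
$$

In particular, $\min\{a^2,\lambda/\Psi\}\ge25$ and $p\ge25$. Set

$$
\ell=\Big\lfloor\frac\Psi{600}\Big\rfloor,\quad m=\Big\lfloor\frac{\min\{a^2,\lambda/\ell\}}4\Big\rfloor,\quad c=\Big\lfloor\frac\lambda{\ell m}\Big\rfloor,\quad V=c\ell m,\quad\nu=\Big\lceil\frac{4V}p\Big\rceil .
$$

These are positive integers, and

$$
\ell\ge\Psi/1200,\qquad \min\{a^2,\lambda/\ell\}/8\le m\le a^2/4\le p/4,\qquad \lambda/2\le V\le\lambda .
$$

Since $p\nu\le5\max\{p,V\}$, we have $V/(p\nu)\ge\varphi/10$. By (4.4),

$$
\frac{K^2m^2c}{p\nu\ell}=\frac{K^2m}{\ell^2}\cdot\frac V{p\nu}\ge\frac{K^2\varphi\min\{a^2,\lambda/\ell\}}{80\ell^2}\ge\frac{\Psi^2}{80\ell^2}\ge4500,
$$

so (4.1) holds.

Draw the sets $H_{b,j}$ one at a time, in order of increasing $j$. Each is a uniformly random $m$-subset of the blocks that so far hold fewer than $\nu$ links. At most $V/\nu\le p/4$ blocks are ever excluded.

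Suppose that $N\le\ell\lfloor p/4\rfloor$. Divide the calls into at most $\ell$ phases of at most $\lfloor p/4\rfloor$ calls, and set all counters to $j-1$ during phase $j$. In the simulated run, the set $F_j$ of blocks called in phase $j$ depends only on the seed, the vectors $w$, and the sets $H_{b,j'}$ with $j'<j$. Given the seed, the vectors and all earlier draws, $H_{b,j}$ therefore avoids $F_j$ with probability at least

$$
\Big(1-\frac{p/4}{3p/4-m}\Big)^m\ge2^{-m}.
$$

If this happens for every link, the run is stalled. The probability of that event is at least $2^{-V}\ge2^{-\lambda}>\delta$. Consequently,

$$
N>\ell\lfloor p/4\rfloor\ge p\Psi/6000\ge p(K+\Psi)/7200 .\qquad∎
$$

## 5. Conclusions

We have strengthened the $O(1/N)$ guarantee for randomized dual-block methods from a bound in expectation to a sure bound on the duality gap, with control of every quantile of the running time. For $p\ge2$ and $K\ge\max\{128,\ln a\}$, Theorems 3.6 and 4.2 give the complexity $\Theta(p(K+\Psi))$ at every failure probability, including zero. This holds among linear-span methods for every $a$, and among all randomized methods for $a=\sqrt p$.

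The method needs bounded feasible sets and the values of $G$ and $J_i$, and its constants have not been optimized. We have not determined whether the start-up term $p\ln a$ is necessary, or whether methods outside the linear-span class can do better when $a<\sqrt p$.
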